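# Certified Decentralized Unlearning via Mixing Residuals: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized unlearning removes a client's influence from a model trained over a peer-to-peer network. The main result for TRACE-DU (Wu et al., 2026a) is a sensitivity bound computed from the training trajectory, together with the $(\epsilon,\delta)$-unlearning guarantee derived from it. **Both statements are false as printed, so we prove corrected statements instead.** One-dimensional quadratic losses refute them on every network. The corrected bound keeps the original assumptions, stability factors and time-varying topologies, but changes the quantity tracked in each round. Its proof is one induction and one identity. It yields the Gaussian comparison that the original proof sets out to establish. If the noise level is fixed in advance and the rewound rounds are replayed, the same induction gives $(\epsilon,\delta)$-unlearning under the original definition, for convex and non-convex losses and for sequential requests.

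## 1. Introduction

In decentralized learning, clients alternate between local SGD and averaging with their neighbors. A client who leaves may ask that its influence be removed. A certified method must then return a model that is statistically close to one trained without that client (Guo et al., 2020; Sekhari et al., 2021). The usual route is to bound the distance between the two models, called the sensitivity, and hide it with Gaussian noise.

Wu et al. (2026a) propose to bound the sensitivity by accumulating the departing client's distance from the network average. This distance does not control influence. Under exact averaging it is always zero, however far the client has moved the shared model. Three observations lead to a correct and short argument.

**(1). Treating the actual run as an inexact retraining.** The retained clients follow the retraining recursion up to an error in each round, which we call the *mixing residual*. In the average of the clients' Euclidean norms, mixing is non-expansive. The residuals therefore add up, with no consensus estimate.

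**(2). Bypassing the departing client.** Suppose the retained network forwards the weight that used to pass through that client. The residual is then exactly the distance between the model the client sends and the model it holds after averaging, divided by the number of retained clients.

**(3). Keeping deleted data out of the reference.** A checkpoint or noise level chosen from the trajectory depends on the deleted data. Replaying to a fixed round and adding noise of fixed size removes both from the reference distribution.

**Our Contributions.**

- We prove a trajectory-based sensitivity bound for smooth losses and dynamic topologies (Theorem 4.2).
- We derive unlearning certificates for every $\epsilon>0$, with a checkpoint that may depend on the whole trajectory (Theorem 4.4 and Corollary 4.5).
- We refute the printed theorems and show that three more obvious repairs also fail (Section 5).

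The proofs in Appendix A.1 rely on no earlier result about unlearning, stability or privacy.

## 2. Related Work

**Machine Unlearning** The closest earlier result is SIFU (Fraboni et al., 2024). For server-based training, it sums per-round contributions weighted by the SGD stability factors of Hardt et al. (2016), and then perturbs a checkpoint. Our induction has the same form, which is the classical error-propagation argument for one-step numerical methods. Benarroch et al. (2026) also evaluate one-step discrepancies along the realized trajectory. The order "rewind, retrain, perturb" comes from Mu and Klabjan (2025), who assume bounded gradients and fix the checkpoint in advance. That a data-dependent noise level can leak information goes back to Nissim et al. (2007). Heinzler et al. (2026) study calibration to the retained data.

**Decentralized Unlearning** Earlier certified methods use stored gradients (Qiao et al., 2025), random walks on a fixed graph (Lamri and Maniatakos, 2025), or Newton corrections under convexity (Wu et al., 2026b). TRACE-DU adapts SIFU to gossip networks. We borrow two further tools. Double stochasticity gives graph-independent stability bounds in Le Bars et al. (2024). The bypass matrix is the stochastic complement of Meyer (1989), also known as Kron reduction (Dörfler and Bullo, 2013). We know of no earlier use of it to bound unlearning sensitivity.

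## 3. Preliminaries

**Decentralized Learning** A set $\mathcal I$ of $N\ge2$ clients starts from a common point $x^0\in\mathbb R^d$. Let $\mathcal G_i^t$ be the composition of client $i$'s $K$ steps $x\mapsto x-\gamma\nabla F_i(x,\xi_i^{t,k})$ in round $t$. Training follows

$$
x_i^{t,K}=\mathcal G_i^t(x_i^t),\qquad x_i^{t+1}=\sum_{j\in\mathcal I}Q^t_{ij}\,x_j^{t,K},\qquad \bar x^t=\frac1N\sum_{i\in\mathcal I}x_i^t .
$$

Each client draws its samples from its own dataset, without reference to the models or to other clients' data. We write $\xi$ for the collection of all samples, $\|\cdot\|$ for the Euclidean norm, and $J_N$ for the $N\times N$ matrix with entries $1/N$. Mixing matrices and deletion requests do not depend on the data or on $\xi$.

**Assumption 3.1.** Each $Q^t$ is symmetric, nonnegative and doubly stochastic, with $\|Q^t-J_N\|_{\rm op}^2\le\rho<1$.

Our theorems use the spectral condition only to ensure that $Q^t_{cc}<1$ for every client $c$.

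**Assumption 3.2.** Every sample loss $F_i(\cdot,\xi_i^{t,k})$ has an $L$-Lipschitz gradient.

The factor $G$ in Table 1 is the one used by Wu et al. (2026a). As in Hardt et al. (2016), convexity refers to the sample losses.

*Table 1.* The stability factor.

| Losses | Step size | $G$ |
|---|---|---|
| Non-convex | any $\gamma>0$ | $1+\gamma L$ |
| Convex | $\gamma\le 2/L$ | $1$ |
| $\lambda$-strongly convex | $\gamma\le 2/(L+\lambda)$ | $1-\gamma L\lambda/(L+\lambda)$ |

**Decentralized Unlearning** Let $R\subseteq\mathcal I$ be the nonempty set of retained clients. Retraining uses their original samples and any nonnegative doubly stochastic matrices $P^t$ on $R$:

$$
\omega_i^0=x^0,\qquad \omega^{t+1}=\mathcal T^t(\omega^t),\qquad \mathcal T^t(v)_i:=\sum_{j\in R}P^t_{ij}\,\mathcal G^t_j(v_j).
$$

For $v\in(\mathbb R^d)^R$, put

$$
\bar v=\frac1{|R|}\sum_{i\in R}v_i,\qquad \|v\|_R=\frac1{|R|}\sum_{i\in R}\|v_i\| .
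$$

When one client $c$ leaves, $R=\mathcal I_c:=\mathcal I\setminus\{c\}$ and the sensitivity is $\mathcal S(t,c)=\|\bar\omega^t-\bar x^t\|$.

Wu et al. (2026a) do not specify $P^t$. We allow every choice and give closed forms for two. For $i,j\ne c$, set

$$
\text{bypass: } P^t_{ij}=Q^t_{ij}+\frac{Q^t_{ic}Q^t_{cj}}{1-Q^t_{cc}},\qquad\quad
\text{self-loop: } P^t_{ij}=Q^t_{ij}+\mathbf 1_{\{i=j\}}Q^t_{ic}.
$$

Both are symmetric and nonnegative with unit row sums. The bypass links the former neighbors of $c$. The self-loop rule adds no links.

Write $X\approx_{\epsilon,\delta}Y$ if $\mathbb P(X\in W)\le e^\epsilon\,\mathbb P(Y\in W)+\delta$ for all measurable $W$, and likewise with $X$ and $Y$ exchanged.

**Definition 3.3** (Client-wise $(\epsilon,\delta)$-unlearning)**.** A learning algorithm $\mathcal A$ and an unlearning algorithm with output $\mathcal M$ achieve $(\epsilon,\delta)$-unlearning if $\mathcal M\approx_{\epsilon,\delta}\mathcal A(R)$ for all datasets. Here $\mathcal A(R)$ has no access to the deleted data.

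A request arrives after $T\ge1$ rounds. Let $m_\xi(x)$ be the average model after the retained clients all start at $x$ and train for $T_r\ge0$ further rounds. Let $Z\sim\mathcal N(0,I_d)$ be independent of $\xi$.

**The Published Claims** Define

$$
\Omega_c^p=\frac{\|x_c^p-\bar x^p\|}{N-1},\qquad \Upsilon(t,c)=\sum_{p=0}^{t-1}G^{(t-p-1)K}\,\Omega_c^p,\qquad \kappa_0=\frac{\sqrt{2\ln(1.25/\delta)}}{\epsilon}.
$$

Given $\sigma>0$, TRACE-DU takes the latest $U\le T$ with $\kappa_0\Upsilon(U,c)\le\sigma$ and outputs $m_\xi(\bar x^U+\kappa_0\Upsilon(U,c)Z)$. Wu et al. (2026a) assert:

- **Claim I** (their Theorem 4.4). $\mathcal S(t,c)\le\Upsilon(t,c)$.
- **Claim II** (their Theorem 4.5). TRACE-DU achieves $(\epsilon,\delta)$-unlearning.

## 4. Our Method

Assumptions 3.1 and 3.2 hold throughout, and $G$ is taken from any applicable row of Table 1.

### 4.1. Decentralized Unlearning via Mixing Residuals

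**Sensitivity Bound.** We first compare retraining with an arbitrary sequence of network states.

**Lemma 4.1.** *Fix $\xi$. If $v^0,\dots,v^t\in(\mathbb R^d)^R$ and $v^0=\omega^0$, then*

$$
\|\bar v^t-\bar\omega^t\|\le\sum_{p=0}^{t-1}G^{(t-p-1)K}\,\big\|v^{p+1}-\mathcal T^p(v^p)\big\|_R .
$$

Along the actual run, the norm on the right is the mixing residual

$$
\Gamma_c^p:=\frac1{N-1}\sum_{i\ne c}\Big\|x_i^{p+1}-\sum_{j\ne c}P^p_{ij}\,x_j^{p,K}\Big\| .
$$

This gives the corrected form of Claim I.

**Theorem 4.2.** *For every $\xi$, every $t\ge0$ and all doubly stochastic matrices $P^p$,*

$$
\mathcal S(t,c)\le\Upsilon^*(t,c):=\Omega_c^t+\sum_{p=0}^{t-1}G^{(t-p-1)K}\,\Gamma_c^p .\tag{1}
$$

*For the bypass and self-loop rules, respectively,*

$$
\Gamma_c^p=\frac{\|x_c^{p,K}-x_c^{p+1}\|}{N-1}\qquad\text{and}\qquad \Gamma_c^p=\frac1{N-1}\sum_{i\ne c}Q^p_{ic}\,\|x_c^{p,K}-x_i^{p,K}\| .\tag{2}
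$$

Client $c$ can compute either expression in (2) from messages it already receives. The published proxy $\Omega_c^t$ enters only once, to account for leaving $c$ out of the final average. For $Q^p=J_N$ the bypass is $J_{N-1}$ and $\Omega_c^t=0$, so (1) reduces to Theorem 1 of Fraboni et al. (2024) with equal client weights.

**Checkpoint Selection.** Fix $\epsilon>0$ and $0<\delta\le\frac12$, and set

$$
\kappa=\frac{\sqrt{\epsilon+2\ln(1/(2\delta))}}{\epsilon}.
$$

Then $\kappa\le\kappa_0$ whenever $\epsilon\le2\ln2.5\approx1.83$. This covers the range $\epsilon<1$ of the classical Gaussian mechanism (Dwork and Roth, 2014). For large $\epsilon$ the constant $\kappa_0$ is insufficient (Balle and Wang, 2018). The next lemma is the standard Gaussian argument, applied conditionally on $\xi$. Similar constants appear in Kenthapadi et al. (2013).

**Lemma 4.3.** *Let $u,w\in\mathbb R^d$ and $s\ge\kappa\|u-w\|$ be functions of $\xi$. Then $m_\xi(u+sZ)\approx_{\epsilon,\delta}m_\xi(w+sZ)$.*

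The proofs of Wu et al. (2026a) compare two runs that share a checkpoint and a noise level; see their Eqs. (60)–(68). Part (a) below establishes that comparison. It is weaker than Definition 3.3, because the shared quantities depend on the deleted data. Algorithm 1 meets the definition itself.

> **Algorithm 1. Rewind, replay, perturb**
>
> **Input:** the retained clients' stored models $v^0,\dots,v^T$, their recorded samples, and $\sigma>0$ fixed in advance.
>
> 1. Set $\Gamma^p=\|v^{p+1}-\mathcal T^p(v^p)\|_R$ for $p<T$. For a first request by a single client $c$, this is $\Gamma_c^p$.
> 2. Take the largest $U\in\{0,\dots,T\}$ with $\kappa\sum_{p<U}G^{(T-p-1)K}\Gamma^p\le\sigma$.
> 3. For $p=U,\dots,T-1$, overwrite $v^{p+1}\leftarrow\mathcal T^p(v^p)$, reusing the recorded samples.
> 4. Output $m_\xi(\bar v^T+\sigma Z)$.

**Theorem 4.4.**

*(a) If $U\le T$ and $s\ge\kappa\Upsilon^*(U,c)$ are any functions of $\xi$, then*

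$$
m_\xi(\bar x^U+sZ)\approx_{\epsilon,\delta}m_\xi(\bar\omega^U+sZ).
$$

*(b) Algorithm 1 and the learning algorithm $\mathcal A(R)=m_\xi(\bar\omega^T+\sigma Z)$ achieve $(\epsilon,\delta)$-unlearning in the sense of Definition 3.3.*

### 4.2. Extension to Sequential Requests

Suppose requests at rounds $T_1\le T_2\le\cdots$ leave nonempty sets $R_1\supseteq R_2\supseteq\cdots$. Each request may remove any number of clients. The clients keep the noise-free history left by Step 3 and extend it by ordinary training between requests. At request $k$, they restrict it to $R_k$ and run Algorithm 1 with $T=T_k$.

**Corollary 4.5.** *For each $k$, the $k$-th output $\mathcal M_k$ satisfies $\mathcal M_k\approx_{\epsilon,\delta}\mathcal A(R_k)$, where $\mathcal A$ is run with $T=T_k$.*

This certifies each release separately. It does not cover the joint law of several releases or the stored history, which is a secret state in the sense of Neel et al. (2021).

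## 5. Counterexamples

### 5.1. Setup

All examples have $d=1$, $x^0=0$ and one sample per client. The main one takes $0<\gamma<1$, $a>0$ and

$$
F_i(x)=\tfrac12x^2\quad(i\ne c),\qquad F_c(x)=\tfrac12(x-a)^2 .\tag{3}
$$

Here $L=\lambda=1$, so every row of Table 1 applies. Put $q=(1-\gamma)^K\in(0,1)$.

### 5.2. Failure of the Published Claims

**Proposition 5.1.** *For the losses (3), any $N\ge2$, $K\ge1$, $\epsilon>0$, $\delta\in(0,1)$ and any choice of $P^t$:*

*(i) Claim I fails at $t=1$ on every network. If $Q^t\equiv J_N$, then all $\Omega_c^p$ vanish and it fails at every $t\ge1$.*

*(ii) If $Q^t\equiv J_N$, the output of TRACE-DU determines $a$ exactly. Even the weaker comparison of Theorem 4.4(a) fails for its choice of $U$ and $s$.*

*(iii) On every network, no learning algorithm makes TRACE-DU satisfy Definition 3.3.*

By (i), no constant factor or shift of the summation index rescues Claim I.

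### 5.3. Failure of Other Repairs

**Measuring before mixing.** One might read the published proxy as a misprint for SIFU's quantity $\|x_c^{p,K}-\bar x^{p+1}\|/(N-1)$. Take clients $(1,2,c)$ with $\gamma=K=1$ and

$$
F_1=-x,\qquad F_2=x,\qquad F_c=\tfrac34x^2,\qquad Q^t=\frac13\begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix}.
$$

The eigenvalues of $Q^t$ are $1,\frac23,0$, and the convex row of Table 1 applies. The models sent in round 0 are $(1,-1,0)$, which mix to $(0,-\frac13,\frac13)$. The models sent in round 1 are $(1,-\frac43,-\frac16)$. In both rounds client $c$ sends exactly the average, so this proxy vanishes. But $\bar x^2=-\frac16$, while $\bar\omega^2=0$ for every choice of $P^t$.

**Correcting only the bound.** The proof of Proposition 5.1(iii) uses only that the noise level is proportional to $a$. It applies unchanged when $\kappa\Upsilon^*$ replaces $\kappa_0\Upsilon$.

**Fixing the noise without replay.** Suppose we take the latest $U\le T$ with $\kappa\Upsilon^*(U,c)\le\sigma$ and output $m_\xi(\bar x^U+\sigma Z)$. Let $Q^t\equiv J_N$, use the bypass, and shift every minimizer in (3) by $b>0$. Then $a=0$ gives $U=T$, while a large $a$ gives $U=0$. The two outputs $X,X'$ are Gaussians of equal variance whose means are $(1-q^T)b/\sigma$ standard deviations apart. A common reference would force

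$$
\mathbb P(X\in W)\le e^{2\epsilon}\,\mathbb P(X'\in W)+(1+e^\epsilon)\delta .
$$

Let $W$ be the half-line above the midpoint of the means, and let $b\to\infty$. The inequality fails whenever $(1+e^\epsilon)\delta<1$.

## 6. Conclusion

A client's distance from consensus does not bound its influence, so the main guarantees of TRACE-DU do not hold as printed. The mixing residual does bound it, and under the bypass rule it is one locally available distance per round. A single induction then gives the sensitivity bound, the unlearning certificate and the sequential extension.

## Impact Statement

The published TRACE-DU calibration should not be relied on as a deletion certificate. We ran no experiments and make no claim about its reported empirical performance.

# A. Appendix

## A.1. Details of Theoretical Results

### A.1.1. Proof of Lemma 4.1

Each SGD step is $G$-Lipschitz (Hardt et al., 2016), for the following reason. Put $\ell=-L$, $0$ or $\lambda$ in the three rows of Table 1, so that $\gamma(L+\ell)\le2$. For a $C^2$ loss, the Jacobian $I-\gamma\nabla^2F$ is symmetric with spectrum in $[1-\gamma L,\,1-\gamma\ell]$. Its norm is therefore at most $1-\gamma\ell\le G$. For a general loss, convolve with a smooth, compactly supported probability density. This preserves the smoothness and convexity constants, and the gradients converge pointwise as the support shrinks.

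The columns of $P^p$ sum to one, so for all $v,w$,

$$
\|\mathcal T^p(v)-\mathcal T^p(w)\|_R\le\frac1{|R|}\sum_{i,j\in R}P^p_{ij}\,G^K\|v_j-w_j\|=G^K\|v-w\|_R .
$$

By the triangle inequality,

$$
\|v^{p+1}-\omega^{p+1}\|_R\le\|v^{p+1}-\mathcal T^p(v^p)\|_R+G^K\|v^p-\omega^p\|_R .
$$

Iterate from $v^0=\omega^0$ and use $\|\bar v^t-\bar\omega^t\|\le\|v^t-\omega^t\|_R$. ∎

### A.1.2. Proof of Theorem 4.2

Apply Lemma 4.1 to $v^p=(x_i^p)_{i\ne c}$, whose residuals are the $\Gamma_c^p$. Since $\bar x^t-\bar v^t=(x_c^t-\bar x^t)/(N-1)$ has norm $\Omega_c^t$, this proves (1).

For (2), drop the round index and write $y_j=x_j^{p,K}$ and $x_i^+=x_i^{p+1}$. The numbers $b_i=Q_{ic}/(1-Q_{cc})$, $i\ne c$, are nonnegative, sum to one, and satisfy $Q_{ic}+b_iQ_{cc}=b_i$. The bypass is $P_{ij}=Q_{ij}+b_iQ_{cj}$, so

$$
\sum_{j\ne c}P_{ij}y_j=(x_i^+-Q_{ic}y_c)+b_i(x_c^+-Q_{cc}y_c)=x_i^+-b_i\,(y_c-x_c^+).
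$$

For the self-loop rule, the same sum equals $x_i^+-Q_{ic}(y_c-y_i)$. In each case, subtract from $x_i^+$, take norms and average over $i\ne c$. ∎

### A.1.3. Proof of Lemma 4.3

Condition on $\xi$, which fixes $u$, $w$, $s$ and the map $m_\xi$. If $u=w$, the two conditional laws agree. Otherwise let $\mu=\|u-w\|/s\in(0,1/\kappa]$.

The log-ratio of the densities of $\mathcal N(u,s^2I_d)$ and $\mathcal N(w,s^2I_d)$, evaluated at $u+sZ$, is $\mu^2/2+\mu Z_1$ with $Z_1\sim\mathcal N(0,1)$. It exceeds $\epsilon$ only if

$$
Z_1>\frac\epsilon\mu-\frac\mu2\ \ge\ z:=\epsilon\kappa-\frac1{2\kappa}.
$$

We have $z\ge0$ because $\epsilon\kappa^2\ge1$. Also $z^2\ge\epsilon^2\kappa^2-\epsilon=2\ln(1/(2\delta))$. So this event has probability at most $\frac12e^{-z^2/2}\le\delta$. Elsewhere the density ratio is at most $e^\epsilon$. Hence, for every measurable $B$,

$$
\mathbb P(u+sZ\in B\mid\xi)\le e^\epsilon\,\mathbb P(w+sZ\in B\mid\xi)+\delta .
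$$

Take $B=m_\xi^{-1}(W)$ and average over $\xi$. Exchanging $u$ and $w$ gives the other direction. ∎

### A.1.4. Proof of Theorem 4.4 and Corollary 4.5

(a) For each $\xi$, inequality (1) holds at all $t$, and in particular at $t=U$. So $s\ge\kappa\|\bar x^U-\bar\omega^U\|$, and Lemma 4.3 applies.

(b) Step 2 is well defined because $U=0$ is feasible. After Step 3, the history has residual $\Gamma^p$ for $p<U$ and residual zero for $p\ge U$. Lemma 4.1 and the choice of $U$ give $\kappa\|\bar v^T-\bar\omega^T\|\le\sigma$. Apply Lemma 4.3 with $s=\sigma$. The reference $m_\xi(\bar\omega^T+\sigma Z)$ involves neither $U$ nor the deleted data.

The proof of (b) uses only that the history is a function of $\xi$ and starts at $\omega^0$. Both hold at every request in Section 4.2, which proves the corollary. ∎

### A.1.5. Proof of Proposition 5.1

The local maps are $\mathcal G_i^t(x)=qx$ for $i\ne c$ and $\mathcal G_c^t(x)=qx+(1-q)a$. Mixing preserves averages, so

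$$
\omega^t=0,\qquad \mathcal S(t,c)=\bar x^t=\frac{(1-q^t)\,a}{N},\qquad m_\xi(x)=q^{T_r}x .
$$

(i) The common start gives $\Upsilon(1,c)=\Omega_c^0=0<\mathcal S(1,c)$. If $Q^t\equiv J_N$, then $x_c^p=\bar x^p$ for all $p$, so $\Upsilon\equiv0$.

(ii) Since $\Upsilon\equiv0$, TRACE-DU takes $U=T$ and adds no noise. It outputs the nonzero constant $q^{T_r}(1-q^T)a/N$, whereas the comparison run outputs $0$.

(iii) Every iterate is proportional to $a$, and hence so is $\Upsilon$. For all small $a>0$ we therefore have $U=T$, and the output is $aY$. Here $Y$ is a possibly degenerate Gaussian with nonzero mean, and its law does not depend on $a$. In particular $\mathbb P(Y=0)=0$.

The law of $\mathcal A(\mathcal I_c)$ does not depend on $a$ either. For $W_r=\{x:0<|x|<r\}$, Definition 3.3 requires

$$
\mathbb P(aY\in W_r)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal I_c)\in W_r)+\delta .
$$

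As $a\downarrow0$, the left side tends to $1$. Now let $r\downarrow0$. The sets $W_r$ decrease to the empty set, so $1\le\delta$, a contradiction. ∎

## A.2. Discussion

### A.2.1. Sharpness and Limitations

**Equality.** Bound (1) is attained at every $t$ in the first two rows of Table 1. Take $d=1$, $x^0=0$, $Q^t\equiv J_N$ and the bypass. Let $F_i=\ell x^2/2$ for $i\ne c$ and $F_c=\ell x^2/2-x$, with $\ell=-L$ or $0$. The local maps are $G^Kx$ and $G^Kx+\beta$ for some $\beta>0$. Hence $\omega^t=0$, $\Omega_c^t=0$, $\Gamma_c^p=\beta/N$ and $\bar x^{t+1}=G^K\bar x^t+\beta/N$.

**Cost.** Algorithm 1 requires each client to store its own past models and sample indices, and it replays $T-U$ rounds. For non-convex losses, the weights in Step 2 grow exponentially with $T$. The rule may then return $U=0$, which is full retraining. We prove no utility bound and do not treat the high-probability variants in Wu et al. (2026a).

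### A.2.2. Comparison with Prior Work

The published proof of Claim I breaks at Eq. (44) of Wu et al. (2026a). That step bounds the distance between two weighted averages by the largest distance between corresponding terms. This needs both averages to have the same weights, but one includes client $c$ and the other does not. The omitted term is the mixing residual. In addition, their Eq. (45) has a distance between averages on the left and a maximum of local distances on the right, so it cannot be iterated.

Our proof uses the single norm $\|\cdot\|_R$ on both sides, so the recursion closes at once. The reweighting of client averages in every round is replaced by one identity at the final time. The case analysis over earlier checkpoints, used there for sequential requests, also disappears because Lemma 4.1 accepts any history. The form of the recursion is due to SIFU. What we add is its extension to arbitrary gossip matrices, the identities (2), a certificate that allows a data-dependent checkpoint, and the counterexamples.
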